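# Lower Bounds for Nonparametric Estimation of Sampling Variance: How Much Can Targeting Gain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald intervals for causal effects require an estimate of the variance $\Sigma^2$ of the efficient influence function (EIF). The empirical variance of the EIF is unstable under near-positivity violations, and Ji, van der Laan and Hubbard proposed replacing it by an efficient targeted estimator. We bound how much any replacement can gain in the nonparametric model, with any number of treatment times.

First, when the EIF has a finite fourth moment, an efficient estimator of $\Sigma^2$ has exactly the same asymptotic variance as the empirical variance. Here the latter uses the true nuisance functions or, for a point treatment, correctly specified parametric fits. Second, assuming only $\Sigma^2<\infty$, every distribution has a close neighbor such that every estimator, at one of the two, has mean absolute error at least a constant times that of the empirical variance of the true EIF. The constant does not depend on the distribution, the sample size or the number of treatment times. This holds for treatment-specific means and their linear contrasts, and for the log causal risk ratio up to an explicit term of order $n^{-1/2}$. Third, for a class of distributions whose inverse probability weights have tail index between 2 and 4, the empirical variance remains minimax rate-optimal when computed from a slowly converging external fit with bounded relative error.

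## 1 Introduction

Efficient estimators of causal effects, such as the targeted maximum likelihood estimator (TMLE), have asymptotic variance equal to the variance $\Sigma^2$ of the EIF [2, 3]. The usual standard error is based on the empirical variance of the estimated EIF. When some treatments are rare in some covariate strata, much of $\Sigma^2$ comes from observations that seldom appear in the sample, and the resulting intervals can undercover [4, 5].

This has motivated estimators built on an analytic formula for $\Sigma^2$, which integrates over the rare observations. Tran et al. [5] gave a semi-targeted estimator for longitudinal data. Coyle and van der Laan [6] derived the EIF of $\Sigma^2$ for a treatment-specific mean with a point treatment. Ji, van der Laan and Hubbard [1] did so for the log causal risk ratio (log(CRR)), and constructed a one-step TMLE that is efficient when the nuisance fits converge faster than $n^{-1/4}$, under further regularity conditions. The comparisons with the empirical variance in this literature rest mainly on simulation; see also [7]. The only published lower bounds for estimating $\Sigma^2$ that we know of are the asymptotic point-treatment bounds implicit in [1, 6]. Non-asymptotic local lower bounds are available for the effect itself [8].

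In this paper, we ask how much more accurate than the empirical variance any estimator of $\Sigma^2$ can be in the nonparametric model. We allow any number of treatment times. We treat linear parameters, such as treatment-specific means and their differences, as well as log(CRR). There are three answers.

1. With a finite fourth moment, regular estimators gain nothing in asymptotic variance over the empirical variance computed with the true nuisance functions. The EIF of $\Sigma^2$ is the influence function of that estimator with the sign of its treatment component reversed (Theorem 1).
2. With only a finite second moment, arbitrary estimators gain at most a universal constant factor in local mean absolute error, at every distribution and every sample size (Theorem 2). For log(CRR) this needs a minimum sample size and carries an additive term of order $n^{-1/2}$.
3. Targeting can still remove the bias due to slow nuisance fits. But suppose the weights have tail index in $(2,4)$, the baseline covariates are continuous and the outcome is noisy. Then no estimator improves on the rate of the empirical variance computed from an external fit with bounded relative error (Theorem 3).

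The closest earlier result is by Dang, Lee, Song and Valiant [9]. For the mean of a real random variable, they construct an indistinguishable neighbor of every distribution, in one case by a clipped linear tilt. We borrow that idea, but their theorem does not apply to $\Sigma^2$. A tilt changes the EIF itself, and its effects through the treatment and outcome mechanisms have opposite signs and can cancel. Projecting the tilt onto one mechanism can inflate its supremum norm by a factor that grows with the number of treatment times. We avoid this loss by a stopping argument modeled on Gundy's martingale decomposition [10]. Neighborhoods centered at an initial fit follow [11], and the random-sign mixture in Theorem 3 is a standard device [12].

### 1.1 Organization of the paper

Section 2 defines the data and the target parameter. Section 3 reviews the existing estimators and states the main results. Section 4 studies heavy-tailed weights and slow initial fits. Section 5 discusses the scope of the results. All proofs are in the appendices.

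## 2 Definition of data and statistical estimand

### 2.1 Data and notation

We observe $n$ independent copies of
$$O=(L_0,A_0,\dots,L_{K-1},A_{K-1},Y),$$
with covariate vectors $L_t$, binary treatments $A_t$ and outcome $Y\in[0,1]$. The setting of [1] is $K=1$ with binary $Y$, where we write $O=(W,A,Y)$. The empirical distribution is $P_n$.

A distribution $P$ factorizes into the conditional laws $Q$ of the covariates and outcome and the conditional laws $g$ of the treatments. Treatment probabilities lie in $(0,1)$, but we assume no bound away from $0$ or $1$. The model is otherwise nonparametric. Let $\bar g_P(O)$ be the product of the conditional probabilities of the treatments received. An expectation without subscript is under $P$.

Let $\mathcal F_j$ be generated by the first $j$ of the $2K+1$ components of $O$, and put $\Delta_jh=E[h\mid\mathcal F_j]-E[h\mid \mathcal F_{j-1}]$. Define
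$$\Pi_Qh=\sum_{j\text{ odd}}\Delta_jh,\qquad \Pi_gh=\sum_{j\text{ even}}\Delta_jh .$$
On $L_2(P)$ these are the orthogonal projections onto the tangent spaces $T_Q$ and $T_g$. The orthogonal sum of these spaces consists of all mean-zero functions.

We call $R$ *comparable* to $P$ if
$$dR=Z_QZ_g\,dP,\qquad Z_Q-1\in T_Q,\quad Z_g-1\in T_g,$$
with $Z_Q$ and $Z_g$ bounded above and away from zero. They are then the likelihood ratios of the two factors (Appendix A). For an integer $m\ge1$, let $\mathcal B_m(P)$ be the set of such $R$ with
$$|Z_Q-1|\le\tfrac12,\qquad |Z_g-1|\le \tfrac12,\qquad E(Z_Q-1)^2+E(Z_g-1)^2\le 1/m .$$

The set $\mathcal B_n(P)$ is a neighborhood of $P$ at the parametric scale. One may also read $P$ as an initial fit from separate data, and $\mathcal B_m(P)$ as the truths for which its relative error is of order $m^{-1/2}$. The rate $n^{-1/4}$ corresponds to $m\approx\sqrt n$.

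### 2.2 Target parameter

A *linear parameter* has the form $\psi(P)=E_P[\phi(O)/\bar g_P(O)]$ for a fixed bounded function $\phi$. Its EIF is $D_{\psi,P}=\Pi_Q(\phi/\bar g_P)$. Taking $\phi=Y\,\mathbb I(A_0=\dots=A_{K-1}=a)$ gives the treatment-specific mean $\psi_a$. Means under dynamic or fixed stochastic regimes, and linear contrasts of these, are also linear parameters.

The *log(CRR)* is $\log\psi_1-\log\psi_0$, where $\psi_1,\psi_0>0$. With $D_a=D_{\psi_a,P}/\psi_a(P)$, its EIF is $D_1-D_0$. For this parameter we always assume
$$\Gamma:=ED_1^2+ED_0^2<\infty .$$

For either kind of parameter, write $D_P$, or simply $D$, for the EIF at $P$. The target is
$$\Sigma^2(P)=E_PD_P^2 .$$
We abbreviate it to $\Sigma^2$ and assume $0<\Sigma^2<\infty$.

## 3 Estimation

### 3.1 Review of existing estimators

Given a fit $\hat P$, the influence function-based estimator, or *empirical variance*, is $P_nD_{\hat P}^2$. The substitution estimator is $\Sigma^2(\hat P)$. The TMLE of [1] first updates $\hat P$ to solve the EIF equation of $\Sigma^2$ and then substitutes.

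Our benchmark is the mean absolute error of the empirical variance of the true EIF:
$$e_n(P)=E_P\big|P_nD_P^2-\Sigma^2(P)\big|,\qquad \varepsilon_n(P)=e_n(P)+\Sigma^2(P)/n .$$
This error includes the full cost of missing the rare observations, which is the cost that the analytic formula is meant to avoid. The term $\Sigma^2/n$ has the size of the difference between dividing by $n$ and by $n-1$.

### 3.2 EIF

All of our results rest on the following inequality, in which the two likelihood ratios enter with opposite exponents.

**Lemma 1.** *For a linear parameter, let $R$ be comparable to $P$ and put $\rho=Z_Q/Z_g$. Then*
$$-E\big[D^2(\rho^{-1}-1)\big]\;\le\;\Sigma^2(R)-\Sigma^2(P)\;\le\;E\big[D^2(\rho-1)\big].\tag{1}$$

The two sides come from the classical descriptions of an efficiency bound as a largest Cramér–Rao bound and as a smallest variance of a gradient [2]. Similar variational arguments are used to optimize efficiency bounds over sampling designs [13].

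Define
$$X=\begin{cases}D^2-\Sigma^2&\text{for a linear parameter,}\\ D^2-\Sigma^2-2E[DD_1]D_1+2E[DD_0]D_0&\text{for log(CRR).}\end{cases}$$
For a linear parameter, $X$ is the influence function of $P_nD^2$. For log(CRR), it is the influence function of $P_n(D_{\psi_1,P}/\hat\psi_1-D_{\psi_0,P}/\hat\psi_0)^2$ when the $\hat\psi_a$ are efficient (Appendix A).

**Theorem 1.** *For a linear parameter or log(CRR), and any $K$, suppose $ED^4<\infty$. Then the EIF of $\Sigma^2$ at $P$, relative to the tangent set of bounded scores, is*
$$D^*_{\Sigma^2}=\Pi_QX-\Pi_gX .$$
*Hence $E(D^*_{\Sigma^2})^2=EX^2$, and no regular estimator of $\Sigma^2$ has asymptotic variance below $EX^2$.*

For $K=1$, the outcome and treatment components agree with Theorem 1 of [1]. Our covariate component also contains the conditional means given $W$ of the last two terms of $X$. These terms are present in the delta-method formula in Appendix B of [1], but not in the displayed theorem. They do not affect the targeting updates.

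The equality of variances persists when the nuisance functions are estimated parametrically.

**Corollary 1.** *Let $K=1$ and let the parameter be log(CRR). Suppose that:*

1. *$g$ is fitted by maximum likelihood in a correctly specified logistic model with bounded regressors, score $S$ and nonsingular information;*
2. *the outcome regression is $\bar Q_{\beta_0}$, in a finite-dimensional family with uniformly bounded first and second derivatives near $\beta_0$, and $\hat\beta-\beta_0=O_P(n^{-1/2})$;*
3. *$\hat\psi_1$ and $\hat\psi_0$ are asymptotically linear and efficient.*

*Then the empirical variance computed from these fits has influence function $X-2\Pi_SX$, where $\Pi_S$ projects onto the span of $S$. Its asymptotic variance is $EX^2$, exactly that of an estimator that is efficient in the nonparametric model.*

### 3.3 A finite-sample lower bound at every distribution

Theorem 1 is asymptotic and needs a fourth moment, so it says little about small samples or severe positivity violations. The next theorem covers both. The estimators $T_n$ in it are arbitrary and may depend on $P$.

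**Theorem 2.** *Fix a linear parameter, any $K$ and $n$, and any $P$ with $0<\Sigma^2<\infty$. Put*
$$\omega_n=\max\Big\{\frac{e_n(P)-2\Sigma^2/n}{36},\ \frac{\Sigma^2}{96^2\,n}\Big\}.$$

1. *There is $P'\in\mathcal B_n(P)$, differing from $P$ only in $Q$ or only in $g$, with $|\Sigma^2(P')-\Sigma^2(P)|\ge\omega_n$. Every estimator satisfies*
$$\max_{R\in\{P,P'\}}E_R|T_n-\Sigma^2(R)|\ \ge\ \omega_n/6 .$$
2. *For this $P'$, $\ \varepsilon_n(P')\le700\,\varepsilon_n(P)$.*
3. *For every $m\le n$,*
$$\sup_{R\in\mathcal B_m(P)}E_R\big|P_nD_P^2-\Sigma^2(R)\big|\le200\,\varepsilon_m(P).$$

*For log(CRR), let $r_m=16\Sigma\Gamma/\sqrt m$ and assume $m,n\ge9\Gamma^2/\Sigma^2$. The same statements then hold with $r_n$ subtracted from the lower bounds in part 1, $3r_n$ added in part 2, and $r_m$ added in part 3.*

Since $\varepsilon_n(P)\le(36+3\cdot96^2)\,\omega_n$, parts 1 and 2 give, for linear parameters,
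$$\max_{R\in\{P,P'\}}\frac{E_R|T_n-\Sigma^2(R)|}{\varepsilon_n(R)}\ \ge\ c\tag{2}$$
with a universal constant $c>0$. By parts 1 and 3, the minimax risk over $\mathcal B_n(P)$ equals $\varepsilon_n(P)$ up to universal constants.

For log(CRR) and a fixed $P$ with $ED^4=\infty$, we have $r_n=o(e_n)$ (Appendix B.5). The same conclusions therefore hold for all large $n$. This is exactly the case that Theorem 1 leaves open.

Theorem 2 also identifies when $\Sigma^2$ can be estimated consistently along sequences in which positivity deteriorates.

**Corollary 2.** *Let $P$, $K$ and the parameter depend on $n$. Suppose the parameter is linear, or is log(CRR) with $\Gamma/(\Sigma\sqrt n)\to0$. The following are equivalent.*

1. *Some estimators satisfy $T_n/\Sigma^2(R)\to1$ in $R$-probability, uniformly over $R\in\mathcal B_n(P)$.*
2. *$P_nD^2/\Sigma^2\to1$ in $P$-probability.*
3. *$\sqrt n\,P_nD/\Sigma$ converges in distribution to $N(0,1)$ under $P$.*

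Suppose that the point estimator has error $P_nD+o_P(\Sigma/\sqrt n)$ and that the fitted EIF satisfies $P_n(\hat D-D)^2=o_P(\Sigma^2)$. If any estimator satisfies statement 1, then statements 2 and 3 show that the ordinary Wald interval already has nominal asymptotic coverage. If none does, the normal approximation fails even with $\Sigma^2$ known.

## 4 Heavy-tailed weights and slow initial fits

### 4.1 Set-up

Read $P$ as the initial fit and $R$ as the truth. For a linear parameter, (1) shows that the bias of $P_nD_P^2$ is $2E[D^2(Z_g-1)]$ to first order. Targeting removes this term, so one might expect a large gain when $m$ is much smaller than $n$.

Let $H^a=\mathbb I(A_0=\dots=A_{K-1}=a)/\bar g_P$ be the cumulative weight. We consider distributions $P$ satisfying, for positive constants $\delta,c_1,c_2$:

- **(H1)** The law of $L_0$ has no atoms.
- **(H2)** $\operatorname{Var}(Y\mid\mathcal F_{2K})\ge\delta$.
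- **(H3)** For all $x\ge1$, $P(H^1>x)\ge c_1x^{-\alpha}$, and $P(H^a>x)\le c_2x^{-\alpha}$ for $a=0,1$.

For example, take $K=1$, $W\sim U(0,1)$, $g(1\mid W)=W^{1/(\alpha-1)}/2$, and an outcome regression bounded away from $0$ and $1$.

### 4.2 Results

**Theorem 3.** *Let the parameter be log(CRR), and let $P$ satisfy (H1)–(H3) with $2<\alpha<4$. There are constants $c_P,C_P>0$ such that, whenever $9\Gamma^2/\Sigma^2\le m\le n$,*
$$c_P\,m^{-(1-2/\alpha)}\le\inf_{T_n}\sup_{R\in\mathcal B_m(P)}E_R|T_n-\Sigma^2(R)|\le\sup_{R\in\mathcal B_m(P)}E_R|P_nD_P^2-\Sigma^2(R)|\le C_P\,m^{-(1-2/\alpha)} .$$

In this range $\Sigma^2$ is finite, yet neither targeting nor a larger sample improves the rate obtainable from the given fit. The harmful errors in $g$ are of constant relative size on a rare set. For such errors, the second-order remainder is as large as the first-order bias.

## 5 Discussion

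The results separate two possible benefits of targeting the variance. The first is lower variability from integrating over rare observations. In the nonparametric model this benefit is zero asymptotically when $ED^4<\infty$, and Theorem 2 limits it in finite samples. The targeting step brings back the treatment-assignment noise that the analytic formula averaged out, with the opposite sign. The second benefit is bias removal, which [1] establishes under regularity conditions. Theorem 3 shows that it yields no improvement in rate under the heavy-tailed weights of Section 4.

These findings do not contradict the simulations in [1], which use low-dimensional, smooth treatment mechanisms. Restrictions on $g$ can exclude our alternatives and allow real gains. For instance, under Corollary 1 the average of the empirical variance and a nonparametrically efficient estimator has influence function $\Pi_QX-\Pi_SX$. Its asymptotic variance is smaller than that of either one by $E(\Pi_gX-\Pi_SX)^2$.

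The constants in Theorem 2 are not optimized and leave room for gains of practical size. Our bounds concern estimation of $\Sigma^2$. They do not rule out deliberately conservative intervals or higher-order improvements in coverage.

## Appendix A. Derivation of the EIF of $\Sigma^2$

### A.1 Lemma 1

Let $R$ be comparable to $P$. For odd $j$, put $z_j=E[Z_Q\mid\mathcal F_j]/E[Z_Q\mid\mathcal F_{j-1}]$. For even $j$, define $z_j$ in the same way from $Z_g$. Then $Z_Q=\prod_{j\text{ odd}}z_j$, $Z_g=\prod_{j\text{ even}}z_j$ and $E[z_j\mid\mathcal F_{j-1}]=1$.

Thus $R$ is the probability law whose $j$th conditional is $z_j$ times that of $P$. In particular, $\bar g_R=Z_g\bar g_P$. The law $\tilde P=Z_QP$ shares its odd conditionals with $R$ and its even conditionals with $P$. Hence $T_Q(\tilde P)=T_Q(R)$ and $T_g(\tilde P)=T_g(P)$.

Let $U=\phi/\bar g_P$, so that $U-D=\psi(P)+\Pi_gU$. Note that
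$$\psi(R)=E[Z_QU]=\psi(P)+E[(Z_Q-1)D].\tag{3}$$
Writing $\Pi_Q^R$ for the projection under $R$, we claim
$$D_R=\Pi_Q^R(D/Z_g),\qquad D/Z_Q\in T_Q(R).\tag{4}$$

For bounded $h\in T_Q(R)$,
$$E_R[h(U-D)/Z_g]=E_{\tilde P}\big[h\{\psi(P)+\Pi_gU\}\big]=0,$$
because under $\tilde P$ the functions $h$ and $\Pi_gU$ are sums of odd and of even martingale differences, respectively. Taking $h=\Pi_Q^Rb$ for arbitrary bounded $b$ gives $\Pi_Q^R\{(U-D)/Z_g\}=0$. Since $D_R=\Pi^R_Q(U/Z_g)$, the first claim follows.

For the second claim, let $k$ be a constant or an element of $T_g$. Then $E_{\tilde P}[kD/Z_Q]=E[kD]=0$, so $D/Z_Q\in T_Q(\tilde P)=T_Q(R)$.

A projection does not increase norms, so
$$\Sigma^2(R)\le E_R(D/Z_g)^2=E[D^2\rho].$$
With $h=D/Z_Q$, (4) gives $E_R[D_Rh]=E_R[hD/Z_g]=\Sigma^2(P)$. Therefore
$$\Sigma^2(R)\ge2E_R[D_Rh]-E_Rh^2=2\Sigma^2(P)-E[D^2/\rho].\qquad\square$$

### A.2 Theorem 1

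For bounded mean-zero $s$, let $dP_\epsilon=(1+\epsilon\Pi_Qs)(1+\epsilon\Pi_gs)\,dP$. This path has score $s$. Along it, $\rho^{\pm1}-1=\pm\epsilon(\Pi_Qs-\Pi_gs)+O(\epsilon^2)$ uniformly. For a linear parameter, (1) gives
$$\frac{d}{d\epsilon}\Sigma^2(P_\epsilon)\Big|_{\epsilon=0}=E[D^2(\Pi_Qs-\Pi_gs)]=E[s(\Pi_QX-\Pi_gX)].$$
This step uses only $ED^2<\infty$.

For log(CRR), write $\Sigma^2=v^\top Cv$, where $v=(1/\psi_1,-1/\psi_0)^\top$ and $C$ is the covariance matrix of $(D_{\psi_1},D_{\psi_0})$. By the linear case and polarization, $C$ is differentiable along the path. By (3), differentiating $v$ adds the term
$$-2E[DD_1]E[sD_1]+2E[DD_0]E[sD_0].$$
Since $D_a\in T_Q$, the derivative is again $E[s(\Pi_QX-\Pi_gX)]$.

When $ED^4<\infty$, $X$ is square integrable and its two components are orthogonal. This gives the EIF and its variance. By the convolution theorem [14, Theorem 25.20], the limit law of a regular estimator is $N(0,EX^2)$ convolved with another law. $\square$

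The description of $X$ for log(CRR) in Section 3.2 follows from the same calculation. With $\hat C$ the empirical second-moment matrix, the law of large numbers gives $\hat v^\top\hat C\hat v=v^\top\hat Cv+2(\hat v-v)^\top Cv+o_P(n^{-1/2})$.

### A.3 Corollary 1

Let $\theta$ be the logistic coefficient and $\eta=(\beta,\theta,\psi_1,\psi_0)$. The fitted EIF is $D_{\hat\eta}$, where
$$D_\eta=\frac{U_1}{\psi_1}-\frac{U_0}{\psi_0},\qquad U_a=\frac{\mathbb I(A=a)}{g_\theta(a\mid W)}\{Y-\bar Q_\beta(a,W)\}+\bar Q_\beta(a,W).$$
Its first two derivatives are bounded near the true value $\eta_0$. Taylor's theorem and the law of large numbers give
$$P_nD_{\hat\eta}^2=P_nD^2+2E[D\,\partial_\eta D]^\top(\hat\eta-\eta_0)+o_P(n^{-1/2}).$$
There are three contributions.

- Each coordinate of $\partial_\beta D$ lies in $T_g$, so it contributes zero.
- The derivatives in $\psi_1,\psi_0$ contribute $P_n\{-2E[DD_1]D_1+2E[DD_0]D_0\}$.
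- We have $\partial_\theta D=-(\Delta_3D)S$, so $E[D\,\partial_\theta D]=-E[(\Delta_3D)^2S]=-E[XS]$. Since $\hat\theta-\theta_0=(ESS^\top)^{-1}P_nS+o_P(n^{-1/2})$, this contributes $-2P_n\Pi_SX$.

The influence function is thus $X-2\Pi_SX$, and the reflection $I-2\Pi_S$ preserves norms. $\square$

## Appendix B. Theorem 2

In B.1–B.4 the parameter is linear and $X=D^2-\Sigma^2$. The quantities $e_n$ and $\varepsilon_n$ refer to $P$ unless another argument is shown.

### B.1 Preliminaries

If $R=(1+h)P$ with $Eh^2\le1/n$, then $\chi^2(R^n,P^n)\le e-1$. The total variation distance between $R^n$ and $P^n$ is therefore at most $\frac12\sqrt{e-1}<\frac23$. Integrating against the smaller of the two densities shows that, for any statistic $T$ and numbers $\theta,\theta'$,
$$E_P|T-\theta|+E_R|T-\theta'|\ge|\theta-\theta'|/3.\tag{5}$$

**Lemma 2.** *Let $f\in L_1(P)$ have mean zero, and let $M>0$. There are $s_Q\in T_Q$ and $s_g\in T_g$ bounded by $3$, a mean-zero variable $\zeta$, an event $\Lambda$, and nonnegative numbers with $\mu:=\mu_Q+\mu_g=a+b$, such that, with $s=s_Q+s_g$:*

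1. *$E[s_Jf]=M\mu_J$ and $Es_J^2\le\mu_J$ for $J\in\{Q,g\}$;*
2. *$Es^2\le a$, $P(\Lambda)\le a$ and $E|\zeta|\le2b$;*
3. *$f=M(s+\zeta)$ outside $\Lambda$.*

*Proof.* Let $u_j=\Delta_jf/M$ and $\kappa(u)=\max(-1,\min(u,1))$. Put
$$\xi_j=\kappa(u_j)-E[\kappa(u_j)\mid\mathcal F_{j-1}],$$
so that $|\xi_j|\le2$. Keep two running sums of the $\xi_j$, one over odd and one over even indices. Let $\tau$ be the first time either exceeds $1$ in absolute value, and let $\Lambda=\{\tau<\infty\}$. The indicator $I_j=\mathbb I(j\le\tau)$ is $\mathcal F_{j-1}$-measurable. Define
$$s_Q=\sum_{j\text{ odd}}I_j\xi_j,\qquad \mu_Q=E\sum_{j\text{ odd}}I_ju_j\kappa(u_j),$$
and define $s_g,\mu_g$ likewise over even $j$. Then $|s_Q|,|s_g|\le3$. Also define
$$\zeta=\sum_jI_j(u_j-\xi_j),\qquad a=E\sum_jI_j\kappa(u_j)^2,\qquad b=E\sum_jI_j(|u_j|-1)_+ .$$

The identity $u\kappa(u)=\kappa(u)^2+(|u|-1)_+$ gives $\mu=a+b$. Orthogonality of martingale differences gives property 1 and $Es^2=Es_Q^2+Es_g^2\le a$. On $\Lambda$ we have $s_Q^2+s_g^2>1$, so $P(\Lambda)\le a$.

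The variable $u_j-\xi_j$ equals $u_j-\kappa(u_j)$ minus its conditional mean, so $E|\zeta|\le2b$. Outside $\Lambda$ every $I_j$ equals $1$, which gives property 3. $\square$

**Lemma 3.**

1. *If a probability law $R$ satisfies $R\le kP$ with $k>1$, then $E_R|P_nX-E_RX|\le2ke_n$.*
2. *If $|h|\le B$ and $Eh^2\le B^2/n$, then $|E[hX]|\le48Be_n$.*

*Proof.* For part 1, write $P=k^{-1}R+(1-k^{-1})R'$. Generate a sample from $P$ using independent labels $\ell_i\sim\text{Bernoulli}(1/k)$, taking the $i$th observation from $R$ when $\ell_i=1$. Let $X_i'$ be the values of $X$ at the draws from $R$, and put $V=n^{-1}\sum_i\ell_i(X_i'-E_RX)$.

Averaging over the draws from $R'$ gives $e_n\ge E|V+d(\ell)|$ for some function $d$ of the labels. Since $E[V\mid\ell]=0$, also $E|d(\ell)|\le e_n$. Thus $E|V|\le2e_n$. Averaging over the labels gives $E|V|\ge k^{-1}E_R|P_nX-E_RX|$.

For part 2, let $s=(h-Eh)/(4B)$ and $R=(1+s)P\le\frac32P$. Apply (5) with $T=P_nX$, $\theta=0$ and $\theta'=E[sX]$. By part 1, $|E[sX]|\le3(e_n+3e_n)$. $\square$

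### B.2 Part 1

Let $h$ lie in $T_Q$ or in $T_g$, with $|h|\le\frac12$. Choose its sign so that $E[hD^2]\ge0$, and let $R=(1-h)P$.

- If $h\in T_g$, then $E[hD]=0$, and (1) gives $\Sigma^2(R)\ge\Sigma^2+E[hD^2]$.
- If $h\in T_Q$, then (4) gives $\Sigma^2(R)\le\operatorname{Var}_R(D)=\Sigma^2-E[hD^2]-(E[hD])^2$.

In both cases,
$$|\Sigma^2(R)-\Sigma^2|\ge G(h):=|E[hD^2]|+(E[hD])^2.\tag{6}$$
By (5), it suffices to find such an $h$ with $Eh^2\le1/n$ and $G(h)\ge\omega_n$.

Apply Lemma 2 to $f=X$, and let $V=X-Ms$, which has mean zero. Outside $\Lambda$, $V=M\zeta$. On $\Lambda$, we have $V\ge-\Sigma^2-M|s|$ because $D^2\ge0$. By Cauchy–Schwarz, $E[|s|\mathbb I_\Lambda]\le a$. Hence the negative part of $V$ satisfies
$$EV_-\le Mb+\Sigma^2a+Ma\le(M+\Sigma^2)\mu .$$
Since $E|V|=2EV_-$, we obtain, for every sample size,
$$e_n\le M\sqrt{\mu/n}+2(M+\Sigma^2)\mu.\tag{7}$$

*The first term of $\omega_n$.* We may assume $e_n>2\Sigma^2/n$. Take $M=(ne_n-2\Sigma^2)/3$. If $\mu<1/n$, then (7) gives $e_n<(3M+2\Sigma^2)/n=e_n$, which is impossible. So $\mu_J\ge1/(2n)$ for some $J$.

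Let $h=\min\{1/6,(n\mu_J)^{-1/2}\}\,s_J$. Then $|h|\le\frac12$, $Eh^2\le1/n$, and
$$G(h)\ge M\min\{\mu_J/6,\sqrt{\mu_J/n}\}\ge\frac{M}{12n}=\frac{e_n-2\Sigma^2/n}{36}.$$

*The second term of $\omega_n$.* Since $G(h/\sqrt n)\ge G(h)/n$, it suffices to find $h\in T_Q\cup T_g$ with $|h|\le\frac12$ and $G(h)\ge\Sigma^2/96^2$.

Take $M=\Sigma^2$ above. If $\mu\ge1/16$, then $h=s_J/6$ has $G(h)\ge\Sigma^2/192$ for some $J$. Otherwise, (7) with sample size one gives $E|X|\le\Sigma^2/2$, and so
$$E|D|\ge\Sigma-E(\Sigma^2-D^2)_+/\Sigma=\Sigma-E|X|/(2\Sigma)\ge\tfrac34\Sigma .$$
Now apply Lemma 2 afresh, to $f=D$ with $M=\Sigma$. Since $D\in T_Q$, we have $\mu=\mu_Q$. Moreover,
$$E|D|\le\Sigma(E|s|+E|\zeta|)+\Sigma\sqrt{P(\Lambda)}\le\Sigma(2\sqrt\mu+2\mu).$$
This forces $\mu>1/16$. Then $h=s_Q/6$ has $E[hD]>\Sigma/96$, as required.

Take $P'$ from whichever construction gives the larger bound. $\square$

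### B.3 Part 2

If $0\le w\le1$ and $Ew\le1/n$, then Lemma 3 gives
$$E[D^2w]\le48e_n+\Sigma^2/n\le48\varepsilon_n.\tag{8}$$
Let $F=\{D^2>48n\varepsilon_n\}$. If $P(F)\ge1/n$, then $w=\mathbb I_F/\{nP(F)\}$ would violate (8). So $P(F)<1/n$, and (8) gives $E[D^2\mathbb I_F]\le48\varepsilon_n$.

Write $R=P'=ZP$ and $V=D_R-D$. We use (4) in two cases.

- If only $g$ changes, then $D\in T_Q(R)$ and $V=\Pi_Q^R(D/Z-D)$.
- If only $Q$ changes, then $D_R$ is the element of $T_Q(R)$ nearest to $D$, and $D/Z$ also lies in $T_Q(R)$.

In both cases, by (8),
$$E_RV^2\le E_R(D/Z-D)^2\le2E[D^2(Z-1)^2]\le96\varepsilon_n .$$

The seminorm $\nu(f)=E_R|P_nf-E_Rf|$ is at most both $2E_R|f|$ and $(E_Rf^2/n)^{1/2}$. Using Lemma 3, Cauchy–Schwarz and $R\le\frac32P$,
$$\begin{aligned}e_n(R)=\nu(D_R^2)&\le\nu(D^2)+\nu(V^2)+2\nu(DV\mathbb I_{F^c})+2\nu(DV\mathbb I_F)\\&\le\big(3+192+2\sqrt{48\cdot96}+4\sqrt{72\cdot96}\big)\varepsilon_n\le665\,\varepsilon_n .\end{aligned}$$
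Finally, $\Sigma^2(R)\le2\Sigma^2$ by (1). $\square$

### B.4 Part 3

Let $R\in\mathcal B_m(P)$. Each of the functions $\rho-1$, $\rho^{-1}-1$ and $Z_QZ_g-1$ is bounded by $2$ and has second moment at most $4/m$. By Lemma 3, each has inner product with $X$ at most $96e_m$ in absolute value. Also,
$$|E(\rho-1)|=\big|E[(Z_Q-Z_g)(Z_g-1)/Z_g]\big|\le2/m,$$
and the same bound holds for $\rho^{-1}-1$. Together with (1), these facts give
$$|E_RX|\le96e_m,\qquad|\Sigma^2(R)-\Sigma^2|\le96e_m+2\Sigma^2/m .$$

Since $R\le\frac94P$, Lemma 3 gives $E_R|P_nX-E_RX|\le\frac92e_n$. We have $e_n\le e_m$, because $P_nX$ is the average of the means over all subsamples of size $m$. Adding the three bounds proves part 3. $\square$

### B.5 The log(CRR)

Consider the linear parameter $R\mapsto\psi_1(R)/\psi_1(P)-\psi_0(R)/\psi_0(P)$, and denote its EIF by $\tilde D_R$. Then $\tilde D_P=D$.

Let $R\in\mathcal B_m(P)$ and $\Gamma_a=ED_a^2$. Since $\Sigma^2\le2\Gamma$, the condition on $m$ implies $m\ge4\Gamma$. By (3),
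$$|\psi_a(R)/\psi_a(P)-1|\le\sqrt{\Gamma_a/m}\le\tfrac12,\qquad\text{so}\qquad|\psi_a(P)/\psi_a(R)-1|\le2\sqrt{\Gamma_a/m}.$$
Because $\rho\le3$, Lemma 1 gives $E_R\tilde D_R^2\le3\Sigma^2$ and $E_R\{D_{\psi_a,R}/\psi_a(P)\}^2\le3\Gamma_a$. Hence $\|D_R-\tilde D_R\|_{L_2(R)}\le2\sqrt3\,\Gamma/\sqrt m$, and
$$E_R|D_R^2-\tilde D_R^2|\le12\Sigma\Gamma/\sqrt m+12\Gamma^2/m\le r_m .$$
Passing from the linear parameter to log(CRR) therefore changes $\Sigma^2(R)$ by at most $r_m$ and $e_n(R)$ by at most $2r_m$. This completes the proof of Theorem 2. $\square$

Suppose now that $P$ is fixed and $ED^4=\infty$. For any bounded $h$ with $Eh^2=1$, Lemma 3 applied to $h/\sqrt n$ gives $\liminf_n\sqrt n\,e_n\ge|E[h(D^2-\Sigma^2)]|/48$. The right side is unbounded over such $h$. Thus $\sqrt n\,e_n\to\infty$, and $r_n=o(e_n)$.

### B.6 Corollary 2

Set $r_n=0$ for linear parameters. In either case $r_n/\Sigma^2\to0$. Since $e_n/\Sigma^2=2E(1-P_nD^2/\Sigma^2)_+$, statement 2 is equivalent to $\varepsilon_n/\Sigma^2\to0$.

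Suppose statement 2 holds. On $\mathcal B_n(P)$, the bounds in B.4 and B.5 give $\Sigma^2(R)/\Sigma^2\to1$ uniformly. Part 3 of Theorem 2 then gives statement 1 with $T_n=P_nD_P^2$.

Suppose statement 1 holds. The laws $P^n$ and $P'^n$ are within total variation distance $2/3$. So, for any $\epsilon>0$, the events $\{|T_n/\Sigma^2(P)-1|\le\epsilon\}$ and $\{|T_n/\Sigma^2(P')-1|\le\epsilon\}$ intersect for large $n$. Hence $\Sigma^2(P')/\Sigma^2(P)\to1$, and part 1 gives $\varepsilon_n/\Sigma^2\to0$.

The equivalence of statements 2 and 3 is Raikov's theorem [15, §28]. It concerns uniformly asymptotically negligible arrays of row-wise independent, centered variables whose variances sum to one. For such arrays, the row sum converges to $N(0,1)$ if and only if the sum of squares converges to $1$ in probability. Here each summand has variance $1/n$, so negligibility holds. $\square$

## Appendix C. Theorem 3

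Let $g_t$ be the conditional probability that $A_t=1$. Put $H_{-1}=1$ and $H_t=H_{t-1}A_t/g_t$. This martingale increases until it drops to zero, and its final value is $H^1$. Let $H^*$ be its maximum, so that $H^1\in\{0,H^*\}$. By Doob's inequality and (H3), for $x\ge1$,
$$P(H^*>x)\le x^{-1}E[H^1;H^1>x]\le c_3x^{-\alpha},\qquad c_3=\max(1,2c_2).\tag{9}$$

### C.1 Upper bound

We have $D_{\psi_1,P}=\sum_{t=0}^KH_{t-1}(\bar Q_t-\bar Q_{t-1})$. Here the $\bar Q_t\in[0,1]$ are the iterated outcome regressions, with $\bar Q_{-1}=\psi_1$ and $\bar Q_K=Y$. Summation by parts gives $|D_{\psi_1,P}|\le H^*$, and the other arm is handled in the same way. Thus $\Gamma<\infty$ and $P(D^2>x)=O(x^{-\alpha/2})$.

Truncating at $x=m^{2/\alpha}$ and using $2<\alpha<4$,
$$e_m\le2E[D^2;D^2>x]+\big(E[D^4;D^2\le x]/m\big)^{1/2}=O\big(m^{-(1-2/\alpha)}\big).$$
Since $1-2/\alpha<1/2$, the terms $r_m$ and $\Sigma^2/m$ are of smaller order. Part 3 of Theorem 2 gives the upper bound.

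### C.2 Lower bound

*A bounded score.* Let $M=(c_3m)^{1/\alpha}$ and $f(x)=\min\{1,(x/M-1)_+\}$. Define
$$d_t=f(H_{t-1}/g_t)-f(H_{t-1})\in[0,1],\qquad s=\frac14\sum_{t=0}^{K-1}d_t\,\frac{A_t-g_t}{1-g_t}.$$
We have $d_t=0$ unless $0<H_{t-1}<2M$. In that case, the Lipschitz bound on $f$ gives $d_tg_t/(1-g_t)\le2$, and hence $d_t/(1-g_t)\le3$.

The terms of the sum with $A_t=1$ telescope to $f(H^*)\in[0,1]$. At most one other term is nonzero, and it lies in $[-2,0]$. So $s\in T_g$ and $|s|\le\frac12$, with $s=\frac14$ on $\{H^1\ge2M\}$. By (9),
$$16Es^2=E\sum_t\frac{d_t^2g_t}{1-g_t}\le3E\sum_tA_td_t=3Ef(H^*)\le3P(H^*>M)\le3/m .$$

*The alternatives.* For a function $\lambda(L_0)\in\{-1,1\}$, let $R_\lambda=(1+\lambda s)P$. It lies in $\mathcal B_m(P)$ and changes only $g$, so $\psi_1$ and $\psi_0$ are unchanged.

Put $s_j=E[s\mid\mathcal F_j]$. By (4) and Bayes' formula, $D_{R_\lambda}=\sum_{j\text{ odd}}\Delta_jD/(1+\lambda s_j)$. Since $1/(1+x)\ge1-x+\frac23x^2$ for $|x|\le\frac12$,
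$$\Sigma^2(R_\lambda)=\sum_{j\text{ odd}}E\frac{(\Delta_jD)^2}{1+\lambda s_j}\ \ge\ \Sigma^2-E[\lambda w]+b .$$
Here $w=E\big[\sum_{j\text{ odd}}(\Delta_jD)^2s_j\mid L_0\big]$ and $b=\frac23E[(\Delta_{2K+1}D)^2s^2]$. By (H2), (H3) and $\psi_1\le1$,
$$b\ge\frac{\delta}{24}E[(H^1)^2;H^1\ge2M]\ge\frac{\delta c_1}{24}(2M)^{2-\alpha}.$$
This is a positive constant times $m^{-(1-2/\alpha)}$.

*Indistinguishability.* By (H1), partition the range of $L_0$ into $k$ cells of probability $1/k$. By Lyapunov's convexity theorem for atomless measures, split each cell into two parts on which $w$ has equal integrals. In each cell, independently and with equal probability, choose one part on which $\lambda=1$, and set $\lambda=-1$ on the other. Then $E[\lambda w]=0$, so $\Sigma^2(R_\lambda)\ge\Sigma^2+b$ for every choice.

Let $\bar R$ be the resulting mixture of the laws $R_\lambda^n$. When the $n$ observations fall in distinct cells, $d\bar R/dP^n=1$. This event has $P^n$-probability at least $1-n^2/k$. Hence every estimator satisfies
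$$2\sup_{R\in\mathcal B_m(P)}E_R|T_n-\Sigma^2(R)|\ \ge\ E_P(T_n-\Sigma^2)_++E_{\bar R}(\Sigma^2+b-T_n)_+\ \ge\ b\,(1-n^2/k).$$
Letting $k\to\infty$ completes the proof. $\square$
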